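# A Short Proof of the Accuracy Guarantee for Importance Sampling Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling score matching (ISSM) trains a diffusion policy on reweighted samples from a distribution other than its target. Zhang, Balim, and Li bound the squared total variation error of the resulting policy by $\tilde O(d^2/H^2+d\,e^{3D_4/4}/\sqrt N)$. Here $d$ is the dimension, $H$ the number of denoising steps, $N$ the sample size, and $D_4$ a Rényi divergence. Their proof imports its hardest part, the $d^2/H^2$ discretization bound. We prove the whole guarantee, including that part, from textbook inequalities. The Jensen and Cramér–Rao inequalities bound the error of one denoising step by a quantity that telescopes. One recursion for a bounded test function then combines these errors with the score error. The proof uses no typical sets, auxiliary Markov chains, or differential equations. It gives explicit constants, replaces $e^{3D_4/4}$ by the smaller $e^{D_2/2}$, and works under a weaker growth assumption.

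## 1 Introduction

Softmax policy updates in cooperative multi-agent reinforcement learning ask each agent to reweight its policy by the exponential of a $Q$ function. The reweighted policy may have many modes, and the agent cannot yet sample from it. Zhang, Balim, and Li [1] represent it by a denoising diffusion probabilistic model (DDPM) [2] and train this model by ISSM. Their main guarantee [1, Theorem 4.1] bounds the total variation (TV) distance between the trained policy and its target.

The proof in [1] consists of a covering argument, a cited DDPM convergence analysis, and a separate treatment of the last denoising step by log-Sobolev and Poincaré inequalities. Most of the difficulty lies in the cited analysis. The short information-theoretic proofs of [3, 4] cannot replace it, because they give a squared TV error of order $1/H$ rather than $1/H^2$.

Several proofs of the faster rate are known. Li and Yan [5], whose schedule and rate appear in [1], use typical sets, estimates on score Jacobians, and auxiliary chains on $\mathbb R^d\cup\{\infty\}$. Liang, Huang, and Chen [6] treat targets of low intrinsic dimension. Jain and Zhang [7] and Jiao, Zhou, and Li [8] obtain stronger KL bounds by comparison with the probability flow ODE, which requires controlling the variation of the score along that flow. The closest reduction to ours is that of Aghapour and Bayraktar [9, Appendix C.1]. They pass to one-step TV errors by constructing two killed chains and comparing their path laws.

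**Contributions.** This paper gives a self-contained proof of the ISSM guarantee that needs none of these constructions.

- First (Lemma A.3), we bound the TV error of one exact-score step by an increment of normalized Fisher information plus a quadratic term. The underlying density inequality holds at every point, so nothing is truncated.
- Then (Appendix A.1, Step 3), we accumulate the discretization and score errors through one inequality for a bounded function. This replaces the killed chains and their path laws.
- Finally (Section 3), we state an explicit bound and deduce the theorem of [1]. We also point out a degeneracy in its assumptions, which the explicit bound avoids.

Several ideas are borrowed. Comparing densities along the deterministic part of a step goes back to [5, 6]. Viewing a step as an overshoot followed by renoising is explicit in [7, 8]. Telescoping denoising errors or Fisher information appears in [10, 11]. Our recursion iterates the classical variational proof of Pinsker's inequality [12, Chapter 4], and our statistical step condenses the covering argument of [1]. The rate $d\log^2H/H$ is also known, for a slightly different noise variance [8]. Our contribution is the shorter argument.

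*Notations.* We write $Z,Z'$ for standard Gaussian vectors in $\mathbb R^d$, and set $D_{\rm TV}(\mu,\nu)=\sup_F(\mu(F)-\nu(F))$. We identify distributions with their densities when these exist. For a distribution $\mu$, a Markov kernel $P$, and a function $u$, we write $\mu[u]=\int u\,d\mu$ and $Pu(x)=\int u(y)P(x,dy)$. The law after one step of $P$ from $\mu$ is $\mu P$.

## 2 Preliminaries

### 2.1 Denoising Diffusion Probabilistic Model

The guarantee concerns one agent, one state, and one epoch, so we omit these indices. The target policy $\pi^\star$ is supported on an action set $\mathcal A\subseteq\{a\in\mathbb R^d:\|a\|\le c_b\}$.

**Schedule.** For $H\ge2$ and $\rho=c''\log H/H$, let

$$\beta_1=H^{-c'},\qquad \beta_\tau=\rho\min\{\beta_1(1+\rho)^{\tau-1},1\}\quad(2\le\tau\le H).\tag{1}$$

Put $\alpha_\tau=1-\beta_\tau$, which must be positive for the model to be defined, and $\bar\alpha_\tau=\alpha_1\cdots\alpha_\tau$. The constants $c',c''$ are taken sufficiently large in [1]. For us, $c'\ge2$ and $c''\ge2c'+4$ suffice.

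**Forward process.** An action $a$ is corrupted to $a_\tau=\sqrt{\bar\alpha_\tau}\,a+\sqrt{1-\bar\alpha_\tau}\,Z$. For $a\sim\pi^\star$, let $p_\tau$ be the density of $a_\tau$ and let $s^\star_\tau=\nabla\log p_\tau$.

**Reverse process.** Given score functions $s^\theta_\tau$, draw $y_H\sim\mathcal N(0,I)$ and iterate

$$y_{\tau-1}=\alpha_\tau^{-1/2}\big(y_\tau+\beta_\tau s^\theta_\tau(y_\tau)+\sqrt{\beta_\tau}\,Z_\tau\big)\tag{2}$$

with independent standard Gaussian vectors $Z_\tau$. The policy $\pi^\theta$ is the law of $\mathrm{Proj}_{\mathcal A}(y_0)$. Its score error is

$$\mathcal E(\theta)=\sum_{\tau=1}^H\beta_\tau\,\mathbb E_{p_\tau}\|s^\theta_\tau-s^\star_\tau\|^2 .$$

### 2.2 Standard Tools

**Tweedie's formulas.** Let $V=X+\sqrt v\,Z$, where $X\sim\pi^\star$ is independent of $Z$. Write $f_v$ for the law of $V$, so that $f_0=\pi^\star$. For $v>0$, let $g_v=\nabla\log f_v$. Differentiating the Gaussian convolution gives

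$$\sqrt v\,g_v(x)=-\mathbb E[Z\mid V=x],\qquad I+v\nabla g_v(x)=\mathrm{Cov}(Z\mid V=x).\tag{3}$$

These identities hold whatever the law of $X$. Define the Fisher information $J_v=\mathbb E\|g_v(V)\|^2$ and its normalization $j_v=vJ_v$. By (3), $0\le j_v\le d$.

**Three inequalities.** We use the following facts [12, Chapters 2 and 4].

- *Gibbs' variational inequality.* For bounded $u$, we have $\mu[u]\le\log\nu[e^u]+\mathrm{KL}(\mu\|\nu)$.
- *Hoeffding's lemma.* If $0\le u\le\lambda$, then $\log\nu[e^u]\le\nu[u]+\lambda^2/8$.
- *Bernstein's inequality.* Take $N$ i.i.d. variables in $[0,b]$ with second moment at most $\sigma^2$. With probability at least $1-2e^{-\Lambda}$, their average is within $\sqrt{2\sigma^2\Lambda/N}+b\Lambda/N$ of their mean.

## 3 Importance Sampling Score Matching

**Algorithm.** Let $\tilde p$ be a sampling distribution on $\mathcal A$ with $w=d\pi^\star/d\tilde p\le c_w$. Given independent samples $a^{(1)},\dots,a^{(N)}\sim\tilde p$, ISSM returns a minimizer $\hat\theta\in\Theta$ of

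$$\hat{\mathcal L}(\theta)=\frac1N\sum_{n=1}^Nw(a^{(n)})\,\ell^\theta(a^{(n)}),\qquad \ell^\theta(a)=\sum_{\tau=1}^H\beta_\tau\,\mathbb E_Z\Big\|s^\theta_\tau(a_\tau)+\frac{Z}{\sqrt{1-\bar\alpha_\tau}}\Big\|^2.\tag{4}$$

The mismatch between $\pi^\star$ and $\tilde p$ is measured by the Rényi divergences $D_k=\frac1{k-1}\log\mathbb E_{\tilde p}[w^k]$.

**Assumption 3.1** ([1]). There are constants $c_1,c_2\ge1$ such that the following hold.

(i) *Expressiveness.* Some $\theta^\star\in\Theta$ satisfies $s^{\theta^\star}_\tau=s^\star_\tau$ for $1\le\tau\le H$.

(ii) *Complexity.* For $0<\kappa\le1$, the class $\{s^\theta\}$ has a $\kappa$-net of at most $(c_1/\kappa)^{c_1}$ of its members in the norm $\sup_{\tau,x}\|s_\tau(x)\|$.

(iii) *Linear growth.* For all $\theta,\tau,x$, we have $\|s^\theta_\tau(x)\|\le c_2(1+\|x\|)$.

We follow the proof in [1] in three places where its printed definitions differ or are ambiguous. The noise in (4) has a plus sign, as the score matching identity requires. Part (i) concerns $\nabla\log p_\tau$ rather than $\nabla p_\tau$. The net in (ii) controls the scores at all noisy inputs $x$.

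**Theoretical Guarantee.** The statement to be proved is the following.

**Theorem 3.2** ([1, Theorem 4.1]). *Suppose Assumption 3.1 holds and $N\gtrsim\log(d\sqrt N\log H/\delta)$. With probability at least $1-\delta$,*

$$D_{\rm TV}^2(\pi^\star,\pi^{\hat\theta})\lesssim\frac{d^2\log^6H}{H^2}+\frac{d\exp(\frac34D_4)}{\sqrt N}.\tag{5}$$

*The symbols $\lesssim,\gtrsim$ hide $c_1,c_2,c_b,c_w$, the schedule constants, and logarithms of $H,N,1/\delta$.*

We deduce it from an explicit bound that drops (i) and weakens (iii) to the condition

$$(1-\bar\alpha_\tau)\,\mathbb E_Z\|s^\theta_\tau(a_\tau)\|^2\le M\qquad\text{for all }\theta,\ \tau,\text{ and }a\in\mathcal A.\tag{6}$$

The last denoising step is controlled by $G=\sup_{v>0}\int\|\nabla f_v\|\in[0,\infty]$, the bounded variation seminorm of the target. For a smooth density, $G=\int\|\nabla\pi^\star\|$.

**Theorem 3.3.** *Suppose Assumption 3.1(ii) holds, and (6) holds with $M\ge d$. For $N\ge1$ and $\delta\in(0,1)$, set*

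$$\Lambda=c_1\log(c_1N)+\log\frac2\delta,\qquad \varepsilon_N=24c''M\log H\left(\sqrt{\frac{2\Lambda e^{D_2}}N}+\frac{c_w(\Lambda+2)}N\right).$$

*With probability at least $1-\delta$,*

$$D_{\rm TV}(\pi^\star,\pi^{\hat\theta})\le\frac{28(c'')^2d\log^2H}{H}+\min\{1,G\sqrt{2\beta_1}\}+\frac12\sqrt{\frac{c_b^2+d}{H^2}+\inf_\theta\mathcal E(\theta)+\varepsilon_N}.\tag{7}$$

The first term of (7) is the discretization error of steps $H,\dots,2$, and the second is that of the last step. The square root collects the initialization, approximation, and statistical errors. Both theorems are proved in Appendix A.

**The role of $c_2$.** On a bounded action set, parts (i) and (iii) together force $c_2\ge H^{c'}$ (Appendix A.2). Thus (5), read literally with $c_2$ hidden, does not imply convergence as $H$ grows. We use this inequality only to absorb the last-step term when the target has no regularity.

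Some such use is unavoidable. Take $\mathcal A$ to be a ball about $0$, take $\pi^\star=\tilde p$ to be the point mass at $0$, and let the class contain only the true scores. Assumption 3.1 holds, but $y_0$ is a nondegenerate Gaussian, so the TV error is $1$ for every $H$. The proof in [1] handles the last step with a lemma that additionally assumes $\nabla\log\pi^\star$ is Lipschitz.

Theorem 3.3 does not have this degeneracy. Suppose (i), (ii), and (6) hold with $M=O(d\log H)$, and $c'$ is large enough that $G\le dH^{c'/2-1}$. Then squaring (7) gives (5) with no $c_2$ at all. Appendix B shows that these conditions are compatible, for example for every positive Lipschitz density on a convex body.

## 4 Conclusions & Limitations

The ISSM guarantee, including its discretization rate, follows from a one-step estimate, a recursion for a bounded function, and a standard covering argument. The same proof allows misspecified score classes and has a leading statistical term governed by $D_2$.

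**Limitations.** The argument bounds TV distance and does not recover the KL bounds of [7, 8] or the adaptation to low-dimensional structure in [5, 6, 9]. As in [1], it assumes exact minimization of (4). Our comparison with [9] covers only its reduction to one-step errors, so we claim no priority over its one-step estimates.

## A Theoretical Results for Section 3

Throughout, let

$$v_0=0,\qquad v_\tau=\frac1{\bar\alpha_\tau}-1,\qquad h_\tau=v_\tau-v_{\tau-1}=\frac{\beta_\tau}{\bar\alpha_\tau},\qquad \eta=2\rho.$$

Note that $\eta H=2c''\log H\ge1$.

### A.1 Proof of Theorem 3.3

The first term of (7) equals $7d\eta^2H$, which exceeds $1$ if $\eta>1/4$. We may therefore assume $\eta\le1/4$.

**Step 1: Bounding the score error.** Let $\mathcal L(\theta)=\mathbb E\hat{\mathcal L}(\theta)=\mathbb E_{\pi^\star}[\ell^\theta]$. By Tweedie's formula, $s^\star_\tau(a_\tau)=-\mathbb E[Z\mid a_\tau]/\sqrt{1-\bar\alpha_\tau}$. Orthogonality of conditional expectation then shows that $\mathcal L(\theta)-\mathcal E(\theta)$ does not depend on $\theta$, which is the identity of [13]. Since $\hat\theta$ minimizes $\hat{\mathcal L}$,

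$$\mathcal E(\hat\theta)\le\inf_\theta\mathcal E(\theta)+2\sup_\theta|\hat{\mathcal L}(\theta)-\mathcal L(\theta)|.$$

By Lemma A.1, $S:=\sum_\tau\beta_\tau/(1-\bar\alpha_\tau)\le1+\eta H\le3c''\log H$. The quantity $\sqrt{\ell^\theta(a)}$ is a weighted $L^2$ norm in $(\tau,Z)$. The triangle inequality and (6) therefore give

$$\ell^\theta(a)\le(\sqrt{MS}+\sqrt{dS})^2\le B:=4MS.$$

Likewise, if two scores are uniformly within $1/N$, the square roots of their losses differ by at most $\sqrt S/N$. Their losses then differ by at most $2\sqrt{BS}/N\le B/N$.

Under $\tilde p$, the variable $w\ell^\theta$ lies in $[0,c_wB]$ and has second moment at most $B^2e^{D_2}$. Apply Bernstein's inequality on a $1/N$-net, where the total failure probability is at most $2e^{-\Lambda}(c_1N)^{c_1}=\delta$. Passing from the net to all of $\Theta$ adds at most $2c_wB/N$ to the deviation. Since $2B\le24c''M\log H$, with probability at least $1-\delta$,

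$$\mathcal E(\hat\theta)\le\inf_\theta\mathcal E(\theta)+\varepsilon_N.\tag{8}$$

**Step 2: Rescaling the sampler.** Fix any $\theta$. For $a\sim\pi^\star$, the vector $a_\tau/\sqrt{\bar\alpha_\tau}$ has law $f_{v_\tau}$, so $g_{v_\tau}(x)=\sqrt{\bar\alpha_\tau}\,s^\star_\tau(\sqrt{\bar\alpha_\tau}\,x)$. Define $\hat g_\tau$ from $s^\theta_\tau$ in the same way, and let

$$P_\tau(x,\cdot)=\mathcal N\big(x+h_\tau g_{v_\tau}(x),h_\tau I\big),\qquad \hat P_\tau(x,\cdot)=\mathcal N\big(x+h_\tau\hat g_\tau(x),h_\tau I\big).$$

By (2), the rescaled iterates $y_\tau/\sqrt{\bar\alpha_\tau}$ start from $q_H=\mathcal N(0,(1+v_H)I)$ and move by the kernels $\hat P_\tau$. Hence $y_0$ has law $q_0=q_H\hat P_H\cdots\hat P_1$.

Let $k_\tau(x)=\mathrm{KL}(P_\tau(x,\cdot)\|\hat P_\tau(x,\cdot))=\frac{h_\tau}2\|\hat g_\tau(x)-g_{v_\tau}(x)\|^2$. Then

$$\sum_{\tau=1}^Hf_{v_\tau}[k_\tau]=\frac{\mathcal E(\theta)}2,\qquad \mathrm{KL}(f_{v_H}\|q_H)\le\frac{\mathbb E\|X\|^2}{2(1+v_H)}+\frac d2\log\Big(1+\frac1{v_H}\Big)\le\frac{c_b^2+d}{2H^2}.\tag{9}$$

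The bound on the right uses convexity of KL, the formula for the KL divergence between Gaussians, and $v_H\ge H^2$ from Lemma A.1.

**Step 3: Accumulating the errors.** Let $\omega_\tau=D_{\rm TV}(f_{v_{\tau-1}},f_{v_\tau}P_\tau)$ be the error of one exact-score step. Fix a Borel set $F$ and $\lambda>0$, and define

$$u_0=\lambda\mathbf 1_F,\qquad u_\tau=\log\big(\hat P_\tau e^{u_{\tau-1}}\big).$$

By induction, every $u_\tau$ takes values in $[0,\lambda]$. Gibbs' inequality gives $P_\tau u_{\tau-1}\le u_\tau+k_\tau$ pointwise. Therefore

$$f_{v_{\tau-1}}[u_{\tau-1}]\le f_{v_\tau}[P_\tau u_{\tau-1}]+\lambda\omega_\tau\le f_{v_\tau}[u_\tau]+f_{v_\tau}[k_\tau]+\lambda\omega_\tau.\tag{10}$$

At one end of this recursion, $f_0[u_0]=\lambda\pi^\star(F)$. At the other end, Gibbs' inequality and Hoeffding's lemma give

$$f_{v_H}[u_H]-\mathrm{KL}(f_{v_H}\|q_H)\le\log q_H[e^{u_H}]=\log q_0[e^{u_0}]\le\lambda q_0(F)+\frac{\lambda^2}8.$$

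Set $R=\mathcal E(\theta)+(c_b^2+d)/H^2$. Summing (10) and using (9), we obtain

$$\pi^\star(F)-q_0(F)\le\sum_{\tau=1}^H\omega_\tau+\frac\lambda8+\frac R{2\lambda}.$$

Choose $\lambda=2\sqrt R$ and take the supremum over $F$. Projection onto $\mathcal A$ fixes $\pi^\star$ and cannot increase TV distance, so

$$D_{\rm TV}(\pi^\star,\pi^\theta)\le\sum_{\tau=1}^H\omega_\tau+\frac12\sqrt R.\tag{11}$$

**Step 4: Telescoping.** Since $v_1\le2\beta_1$, Lemma A.2 gives $\omega_1\le\min\{1,G\sqrt{2\beta_1}\}$. Lemmas A.1 and A.3, together with $0\le j_v\le d$, give

$$\sum_{\tau=2}^H\omega_\tau\le\eta\,(j_{v_1}-j_{v_H})+6d\eta^2H\le7d\eta^2H.$$

Inequality (11) holds for every $\theta$. Taking $\theta=\hat\theta$ and inserting (8) proves (7). ∎

#### A.1.1 Supporting Details

**Lemma A.1** (Schedule). *If $\eta\le1/4$, then $h_\tau/v_\tau=\beta_\tau/(1-\bar\alpha_\tau)\le\eta$ for $\tau\ge2$, and $v_H\ge H^2$.*

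*Proof.* Let $b_\tau=\beta_1(1+\rho)^{\tau-1}$. We show by induction that $v_\tau\ge b_\tau$. This is clear for $\tau=1$. If it holds at $\tau$, then

$$h_{\tau+1}=\beta_{\tau+1}(1+v_{\tau+1})\ge\rho\min\{b_\tau,1\}(1+b_\tau)\ge\rho b_\tau,$$

so it holds at $\tau+1$. For $\tau\ge2$, it follows that

$$h_\tau/v_\tau=\beta_\tau(1+1/v_\tau)\le\rho\min\{b_\tau,1\}(1+1/b_\tau)\le2\rho.$$

Finally, $\rho\le1/8$ forces $H\ge3$, so $(H-1)\log(1+\rho)\ge\frac89(H-1)\rho\ge H\rho/2$. Thus $v_H\ge b_H\ge H^{c''/2-c'}\ge H^2$. ∎

**Lemma A.2** (Last step). *We have $\omega_1\le G\sqrt{v_1}$.*

*Proof.* Write $v=v_1=h_1$. We compare both $f_vP_1$ and $f_0$ with $f_{2v}$.

The standard normal density on $\mathbb R$ is at most $0.4$, so $D_{\rm TV}(\mathcal N(m,vI),\mathcal N(0,vI))\le0.4\|m\|/\sqrt v$. Hence

$$D_{\rm TV}(f_vP_1,f_{2v})\le0.4\sqrt v\int f_v\|g_v\|\le0.4\,G\sqrt v.$$

For $t>0$, integrating $\nabla f_t$ along segments and using $\mathbb E|Z\cdot m|\le0.8\|m\|$ gives

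$$D_{\rm TV}(f_t,f_{t+2v})\le\tfrac12\,\mathbb E\big\|f_t(\cdot-\sqrt{2v}Z)-f_t\big\|_{L^1}\le\tfrac12\sqrt{2v}\;\mathbb E\!\int|Z\cdot\nabla f_t|\le0.6\,G\sqrt v.$$

TV distance is lower semicontinuous under weak convergence, so the same bound holds at $t=0$. The triangle inequality finishes the proof. ∎

#### A.1.2 One-step Denoising Bound

**Lemma A.3.** *Let $0<h\le\eta v$ with $\eta\le1/4$, and let $P(x,\cdot)=\mathcal N(x+hg_v(x),hI)$. Then*

$$D_{\rm TV}(f_{v-h},f_vP)\le\eta\,(j_{v-h}-j_v)+6d\eta^2.$$

*Proof.* Let $V=X+\sqrt vZ$ and $T(x)=x+hg_v(x)$. Adding independent $\mathcal N(0,hI)$ noise sends the law of $T(V)$ to $f_vP$, and sends $f_{v-2h}$ to $f_{v-h}$. It therefore suffices to bound the TV distance between the law of $T(V)$ and $f_{v-2h}$.

Put $r=h/v\le\eta$. Write $\mathbb E_x$ for expectation given $V=x$, and let $\bar z=\mathbb E_xZ$ and $C=\mathrm{Cov}(Z\mid V=x)$. By (3),

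$$T(x)=x-r\sqrt v\,\bar z,\qquad A(x):=\nabla T(x)=(1-r)I+rC\succ0.$$

In particular, $T$ is strictly monotone and hence injective.

**Step 1: A pointwise density inequality.** Given $V=x$, we have $T(x)-X=\sqrt v\,(Z-r\bar z)$. Bayes' rule and Jensen's inequality give

$$\begin{aligned}\log\frac{f_{v-2h}(T(x))}{f_v(x)}&=-\frac d2\log(1-2r)+\log\mathbb E_x\exp\Big(\frac{\|Z\|^2}2-\frac{\|Z-r\bar z\|^2}{2(1-2r)}\Big)\\&\ge dr-\frac{r\operatorname{tr}C+r^2\|\bar z\|^2/2}{1-2r}\\&\ge-\operatorname{tr}(A-I)-4r^2\,\mathbb E_x\|Z\|^2.\end{aligned}$$

The second line uses $\mathbb E_x\|Z\|^2=\operatorname{tr}C+\|\bar z\|^2$ and $\mathbb E_x\|Z-r\bar z\|^2=\operatorname{tr}C+(1-r)^2\|\bar z\|^2$. The third uses $1/(1-2r)\le1+4r\le2$.

Applying $\log t\ge1-1/t$ to the eigenvalues of $A$ gives $\log\det A\ge\operatorname{tr}(I-A^{-1})$. Adding the two inequalities yields

$$f_{v-2h}(T(x))\det A(x)\ge e^{-\Delta(x)}f_v(x),\qquad \Delta(x):=\operatorname{tr}(A+A^{-1}-2I)+4r^2\,\mathbb E_x\|Z\|^2.$$

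Both terms of $\Delta$ are nonnegative. For any Borel set $F$, the change of variables along the injective map $T$ now gives

$$f_{v-2h}(F)\ge\mathbb E\big[\mathbf 1_F(T(V))\,e^{-\Delta(V)}\big]\ge\mathbb P(T(V)\in F)-\mathbb E\Delta(V).$$

The required TV distance is thus at most $\mathbb E\Delta(V)$.

**Step 2: Bounding the mean of $\Delta$.** The second term of $\Delta$ has mean $4dr^2$. For the first term, realize $V$ as $U+\sqrt hZ'$, with $U\sim f_{v-h}$ independent of $Z'$. Applied to this decomposition, (3) gives $\mathbb E_xZ'=-\sqrt h\,g_v(x)$ and $A(x)=\mathrm{Cov}(Z'\mid V=x)$. Hence

$$\mathbb E\operatorname{tr}A=d-hJ_v.\tag{12}$$

Given $V=x$, the density of $Z'$ is proportional to $e^{-\|z\|^2/2}f_{v-h}(x-\sqrt hz)$. Its negative score at $Z'$ is $\xi=Z'+\sqrt h\,g_{v-h}(U)$. Let $W=Z'-\mathbb E_xZ'$. Integration by parts gives $\mathbb E_x[\xi W^\top]=I$, with no boundary terms because $f_{v-h}$ and its gradient are bounded. Therefore

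$$0\le\mathbb E_x\|\xi-A^{-1}W\|^2=\mathbb E_x\|\xi\|^2-\operatorname{tr}A^{-1},$$

which is the Cramér–Rao inequality. Averaging over $V$ and using the independence of $U$ and $Z'$ gives

$$\mathbb E\operatorname{tr}A^{-1}\le d+hJ_{v-h}.\tag{13}$$

Together, (12) and (13) show that

$$0\le\mathbb E\operatorname{tr}(A+A^{-1}-2I)\le h(J_{v-h}-J_v).$$

In particular $J_{v-h}\ge J_v$, so we may replace the factor $h$ by $\eta v$. This gives

$$\mathbb E\Delta(V)\le\eta v(J_{v-h}-J_v)+4d\eta^2=\eta\,(j_{v-h}-j_v)+\eta hJ_{v-h}+4d\eta^2.$$

Since $hJ_{v-h}\le dh/(v-h)\le2d\eta$, the lemma follows. ∎

### A.2 Proof of Theorem 3.2

We apply Theorem 3.3. Part (i) gives $\inf_\theta\mathcal E(\theta)=0$. Part (iii) and Minkowski's inequality give (6) with $M=c_2^2(1+c_b+\sqrt d)^2$, which satisfies $d\le M\lesssim d$. Moreover,

$$1\le e^{D_2/2}=(\mathbb E_{\tilde p}w^2)^{1/2}\le(\mathbb E_{\tilde p}w^4)^{1/4}=e^{3D_4/4}.$$

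Hence $\varepsilon_N\lesssim d\,e^{3D_4/4}/\sqrt N$. The implied constant is free of $c_w$ once $N\ge c_w^2\Lambda$, which is a sample size condition of the stated form.

It remains to absorb the last-step term. Tweedie's formula gives

$$s^\star_1(x)=\frac{\sqrt{\alpha_1}\,\mathbb E[a\mid a_1=x]-x}{\beta_1},\qquad\text{so}\qquad\|s^\star_1(x)\|\ge\frac{\|x\|-c_b}{\beta_1}.$$

Letting $\|x\|\to\infty$ and using (i) and (iii) shows that $c_2\beta_1\ge1$. Therefore

$$\min\{1,2\beta_1G^2\}\le c_2\beta_1\le c_2/H^2.$$

Squaring (7) now gives (5), with $\log^4H$ in place of $\log^6H$. ∎

## B Targets Satisfying the Weaker Growth Condition

This appendix is not needed for the proofs above. It shows that (6), unlike Assumption 3.1(iii), is compatible with expressiveness at only a logarithmic cost in $H$.

**Proposition B.1.** *Let $\mathcal A$ be a convex body, and suppose $\pi^\star\ge c_0\,\mathrm{Unif}(\mathcal A)$ for some $c_0>0$. Then the true scores satisfy (6) with*

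$$M=(1+\sqrt d)^2+2\log(1/c_0)+2d\log\big(1+2c_bH^{c'/2}\big).$$

*Proof.* Fix $a\in\mathcal A$, and let $v=v_\tau\ge H^{-c'}$ and $x=a+\sqrt v\,z$. By (3), Jensen's inequality, and Bayes' rule,

$$v\|g_v(x)\|^2\le2\log\mathbb E_xe^{\|Z\|^2/2}=-2\log\int e^{-\|x-b\|^2/(2v)}\,\pi^\star(db).$$

Let $t=(1+2c_b/\sqrt v)^{-1}$. The set $a+t(\mathcal A-a)$ lies in $\mathcal A$ and within distance $\sqrt v$ of $a$. Its mass under $\pi^\star$ is at least $c_0t^d$. Restricting the integral to this set gives

$$v\|g_v(x)\|^2\le(1+\|z\|)^2+2\log(1/c_0)+2d\log(1/t).$$

The left side equals $(1-\bar\alpha_\tau)\|s^\star_\tau(\sqrt{\bar\alpha_\tau}\,x)\|^2$. Averaging over $z\sim\mathcal N(0,I)$ proves the claim. ∎

A positive Lipschitz density on a convex body satisfies this hypothesis. Its extension by zero has bounded variation, so it also has $G<\infty$.
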